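# Chaos and unbounded steps in the modified subgradient extragradient method without a common solution

Claude

*Autonomous unpublished manuscript*

**Abstract**

In this paper, we ask whether the modified subgradient extragradient method of Saechou and Kangtunyakarn still converges when its variational inequality and its fixed point problem are only solvable separately. We use constant weights $\alpha,\beta>0$ with $\alpha+\beta\le1$ and a normalized step size $\tau\in(0,1]$. Without constraints, the method converges weakly for all such data if and only if
$$\alpha\sqrt{1+\frac{\tau^3}{(2-\tau)(4-2\tau+\tau^2)}}+\beta\le1 .$$
Otherwise, and in particular whenever $\alpha+\beta=1$, a power of the iteration map in $\mathbb R^2$ can reproduce any compactly supported smooth diffeomorphism of the open disc. With a conic constraint, this happens for all weights, even for an affine operator. For $\alpha+\beta=1$ the iterates grow at most like $\sqrt n$, and we construct a problem in $\ell^2$ on which infinitely many single steps have this length up to a power of $\log n$. We end with an application to convex minimization and a numerical example.

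**KEYWORDS:** subgradient extragradient algorithm, inverse strongly monotone mapping, inconsistent problem, chaos, fixed point problem

## 1 | INTRODUCTION

Everywhere below, $H$ is a real Hilbert space and $P_C$ is the metric projection onto a nonempty closed convex set $C\subset H$. A mapping $M:H\to H$ is *$\eta$-inverse strongly monotone* ($\eta$-ism) if
$$\langle Mx-My,x-y\rangle\ge\eta\|Mx-My\|^2,\qquad\forall x,y\in H.$$
A mapping is *averaged* if it equals $(1-t)I+tR$ with $R$ nonexpansive and $0<t<1$. The *variational inequality problem* asks for $x^*\in C$ with $\langle Mx^*,x-x^*\rangle\ge0$ for all $x\in C$. We write $VI(C,M)$ for its solution set.

In 1976, Korpelevich [2] proposed the extragradient method for this problem. In 2006, Nadezhkina and Takahashi [3] combined it with a nonexpansive mapping. In 2011, Censor, Gibali and Reich [4] replaced its second projection by a projection onto a half-space.

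Saechou and Kangtunyakarn [1] introduced a system of general equilibrium problems and reduced it to the fixed point problem for
$$\varphi=T_r^{F_1}(I-\lambda_1A_1)\,T_r^{F_2}(I-\lambda_2A_2).\tag{1}$$
Here $A_1,A_2$ are $a$-ism, $0<\lambda_i<2a$, and $T_r^F:H\to C$ is the resolvent of an equilibrium bifunction $F$. This resolvent is firmly nonexpansive and equals $P_C$ when $F=0$. We call the mappings (1) *admissible*.

They coupled this problem with the variational inequality for a convex combination $M$ of two $\bar\eta$-ism mappings $\overline A,\overline B$, using a step size $\gamma\le\bar\eta$. We normalize $\bar\eta=1$, so that the step size is $\tau=\gamma/\bar\eta$. All operators are defined on $H$, since the iterates may leave $C$. With constant weights, their method is as follows.

**Algorithm 1.1.** Let $M$ be $1$-ism and $\varphi$ admissible. Let $0<\tau\le1$ and $\alpha,\beta>0$ with $\alpha+\beta\le1$. Given $x_1\in C$, put $x_{n+1}=Tx_n$, where
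$$\begin{cases}
y=P_C(x-\tau Mx),\\
Q=\{z\in H:\langle x-\tau Mx-y,\,z-y\rangle\le0\},\\
Sx=P_Q(x-\tau My),\\
Tx=\alpha Sx+\beta\varphi(x).
\end{cases}$$

For $\tau<1$ and $\alpha+\beta=1$, Theorem 1 of [1] gives weak convergence provided that
$$VI(C,\overline A)\cap VI(C,\overline B)\cap\operatorname{Fix}\varphi\neq\emptyset.\tag{2}$$
Following Kanzow and Shehu [5], it also allows variable weights with summable deficits $1-\alpha_n-\beta_n$. We ask whether (2) can be weakened to
$$VI(C,M)\ne\emptyset,\qquad\operatorname{Fix}\varphi\neq\emptyset,\tag{3}$$
with a fixed point of $T$ as the limit. If it cannot, we ask how large a deficit restores convergence.

There are reasons to expect convergence. The two problems inside (1) already need no common solution. Projection methods tolerate inconsistency, as shown in 1959 by Cheney and Goldstein [6] and in 1994 by Combettes [7]. Moreover, since $M$ is ism, replacing $Sx$ by $y$ would make $T$ averaged. Its step lengths would then be nonincreasing, and its orbits would converge weakly whenever it had a fixed point.

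The closest earlier result is due to Gorbunov, Loizou and Gidel [8]. In 2022, they showed that the unconstrained mapping $S$ can increase the distance between two points even when $M$ is ism, and they estimated the worst factor numerically. We show that this factor is exactly
$$\Lambda(\tau)=\sqrt{1+\frac{\tau^3}{(2-\tau)(4-2\tau+\tau^2)}}=1+\frac{\tau^3}{16}+O(\tau^4),$$
and we determine what the expansion can do to whole orbits. Universality results in a similar spirit are known for replicator dynamics in games [9].

We borrow three ideas: the complex multipliers of scaled relative graphs [10], the perturbation of a periodic rotation in the manner of Ruelle and Takens [11], and the construction of operators by interpolation, as in [8].

Section 2 contains the lemmas. In Section 3 we prove the exact threshold, show that constraints destroy it, and bound the growth of the iterates. Section 4 treats convex minimization, and Section 5 gives an example that can be checked by hand. All our examples have $\overline A=\overline B=M$.

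## 2 | PRELIMINARIES

Put $[a,b]=\langle a,b\rangle-\|b\|^2$. Since $4[a,b]=\|a\|^2-\|a-2b\|^2$, a mapping $M$ is $1$-ism exactly when $M-I/2$ is $\frac12$-Lipschitz. We identify $\mathbb R^2$ with $\mathbb C$.

**Lemma 1.** (See [12]) Contractions and compositions of averaged mappings are averaged. So is a proper convex combination of an averaged and a nonexpansive mapping. If an averaged self-mapping of a closed convex set has a bounded orbit, then each of its orbits converges weakly to a fixed point.

Thus admissible mappings are averaged. Conversely, if $\psi:H\to H$ is averaged with parameter $t$, then $P_C\psi P_C$ is admissible. Indeed, take $F_1=F_2=0$, $A_2=0$, $\lambda_1=\lambda_2=1$ and $A_1=I-\psi$, which is $\frac1{2t}$-ism.

**Lemma 2.** (See [4] and [1, Lemma 9]) For $x\in H$ and $x^*\in VI(C,M)$, we have $\|Sx-x^*\|\le\|x-x^*\|$.

**Lemma 3.** (See [13]) Suppose that pairs $(a_i,b_i)\in H\times H$ satisfy $[a_i-a_j,b_i-b_j]\ge0$ for all $i,j$. Then some $1$-ism mapping $M:H\to H$ satisfies $Ma_i=b_i$ for all $i$.

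This is the Kirszbraun–Valentine theorem applied to $a_i\mapsto a_i-2b_i$.

**Lemma 4.** If $C=H$, then $S=I-\tau M(I-\tau M)$ is $\Lambda(\tau)$-Lipschitz. Moreover, with $G=\{\zeta\in\mathbb C:|\zeta-\frac12|<\frac12\}$,
$$\sup_{f,g\in G}|1-\tau g(1-\tau f)|=\Lambda(\tau).$$

*Proof.* Put $\rho=\tau/2$ and $t=\rho(1-\rho)$. For $x\ne x'$ let
$$d=\frac{x-x'}{\|x-x'\|},\qquad v=\frac{\rho(y-y')}{\|x-x'\|}.$$
Applying the Lipschitz bound for $M-I/2$ to $x,x'$ and to $y,y'$, we get
$$\|v-td\|\le\rho^2,\qquad\frac{\|Sx-Sx'\|}{\|x-x'\|}\le\|d-v\|+\|v\|.$$
By the Cauchy–Schwarz inequality,
$$(\|v\|+\|d-v\|)^2\le\frac{\|v\|^2}{t}+\frac{\|d-v\|^2}{1-t}=1+\frac{\|v-td\|^2}{t(1-t)}\le1+\frac{\rho^4}{t(1-t)}=\Lambda(\tau)^2.\tag{4}$$

Now take $d=1\in\mathbb C$. As $f$ ranges over $\overline G$, the number $v=\rho(1-\tau f)$ ranges over the disc $|v-t|\le\rho^2$, and
$$\max_{g\in\overline G}|1-\tau g(1-\tau f)|=|1-v|+|v|.$$
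The function $|v|/t-|1-v|/(1-t)$ is negative at $v=t-\rho^2\ge0$ and positive at $v=t+\rho^2$. Hence it vanishes at some point of the boundary circle, and there (4) holds with equality. □

Let $D$ be the closed unit disc. Let $\mathcal G$ be the group of smooth diffeomorphisms of $\mathbb R^2$ that equal the identity outside a compact subset of the interior of $D$.

**Lemma 5.** Let $U$ be a real $2\times2$ matrix with nonreal eigenvalues of modulus one. Let $\Phi\in\mathcal G$ and $\varepsilon>0$. Then there are a smooth $\Psi:\mathbb R^2\to\mathbb R^2$, an integer $q\ge2$ and an affine bijection $\iota$ such that

(i) $\Psi(0)=0$ and $\|\Psi'-U\|\le\varepsilon$ everywhere;

(ii) the sets $\Psi^j(\iota D)$, $0\le j<q$, are pairwise disjoint and lie within distance $\varepsilon$ of $0$;

(iii) $\Psi^q\circ\iota=\iota\circ\Phi$ on $D$.

*Proof.* After a linear change of coordinates, $U$ is multiplication by a complex number of modulus one. By Smale's theorem [14], there is a smooth isotopy $\Phi_s$ in $\mathcal G$ from $\Phi_0=I$ to $\Phi_1=\Phi$. The mappings $E_j=\Phi_{(j+1)/q}\circ\Phi_{j/q}^{-1}$ satisfy $\|E_j'-I\|=O(1/q)$ uniformly.

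Take a large prime $q$ and a $q$-th root of unity $\zeta\ne1$ with $|\zeta-U|=O(1/q)$. Put $\iota_j(z)=\zeta^j(1+z/q)$. The discs $\iota_jD$, $0\le j<q$, are disjoint and avoid $0$. Define
$$\Psi=\iota_{j+1}E_j\iota_j^{-1}\ \text{ on }\iota_jD,\qquad\Psi(z)=\zeta z\ \text{ elsewhere}.$$
Since $\iota_{j+1}=\zeta\iota_j$, the mapping $\Psi$ is smooth and $\|\Psi'-U\|=O(1/q)$. Since $\iota_q=\iota_0$, property (iii) holds with $\iota=\iota_0$. Conjugating by a small dilation gives (ii) and preserves (i). □

**Definition 1.** Fix $\alpha,\beta,\tau$. A pair $(C,M)$ in $\mathbb R^2$ is *universal* if, for every $\Phi\in\mathcal G$, there are an admissible contraction $\varphi$, an integer $q\ge2$ and an affine bijection $\iota$ with the following properties. The sets $T^j(\iota D)$, $0\le j<q$, are disjoint compact subsets of $C$, the mapping $T$ is continuous on their union, and
$$T^q\circ\iota=\iota\circ\Phi\quad\text{on }D.$$

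In this situation, no orbit starting in $\iota D$ converges.

**Lemma 6.** Let $H=\mathbb R^2$ and let $S$ be $C^1$ near $x_0$. Suppose that $x_0$ and $p=(x_0-\alpha Sx_0)/\beta$ are interior points of $C$. Suppose also that $U=\alpha S'(x_0)+\beta B$ has nonreal eigenvalues of modulus one for some matrix $B$ with $\|B\|<1$. Then $(C,M)$ is universal.

*Proof.* Take $\Psi$ from Lemma 5. On the closed disc $V$ with centre $x_0$ and radius $\varepsilon$, define
$$\psi(x)=\beta^{-1}\big(x_0+\Psi(x-x_0)-\alpha Sx\big).$$
Then $\psi(x_0)=p$, and $\sup_V\|\psi'-B\|\to0$ as $\varepsilon\to0$. For small $\varepsilon$, the mapping $\psi$ is therefore a contraction, and both $V$ and $\psi(V)$ lie in $C$.

Hence $\varphi=\psi P_VP_C$ is an admissible contraction. For this $\varphi$ we have $Tx=x_0+\Psi(x-x_0)$ on $V$, and Lemma 5 gives the claim. □

We now prepare the building block for Theorem 3. Assume $\alpha+\beta=1$, put $\nu=1/(\alpha\tau)$ and $\sigma=\beta\nu$, and define positive constants by
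$$\frac{(\tau L-1)\sigma}{2}=4\sigma^2+\nu+3,\qquad\Gamma=L^2+\nu+4,\qquad\kappa^2=\frac{\tau}{24(1+\sigma)^2},$$
$$c=\frac{\kappa^2\tau^3\sigma^2}{24},\qquad\varepsilon_0=\min\Big\{\frac1\Gamma,\frac\sigma2,\frac1{6\nu}\Big\}.$$
Note that $\nu>1$, $\tau L>1$, $L\ge8\sigma$ and $c<1$. Indices range over $\mathbb Z\cup\{\infty\}$, with $\infty+1=\infty$. For any sequence we write $\dot v_n=\nu(v_n-v_{n+1})$.

Let $h=(\operatorname{sech},\operatorname{sech}')$. Given $0<\varepsilon\le\varepsilon_0$, $a>0$ and $N\in\mathbb Z$, put $\omega=\varepsilon/(6\nu)$ and $\mu=\varepsilon^2$, so that $\mu\le\omega\le1/36$. Define
$$o_n=a\sqrt\omega\,h(\omega(n-N)),\qquad o_\infty=0,\qquad z_n=(e^{-\mu l/2}o_{n+l})_{l\ge0}\in\ell^2(\mathbb R^2),$$
and let $u_n=\kappa o_n$ and $v_n=\dot u_n-\sigma u_n$. The *block* with parameters $(\varepsilon,a,N)$ consists of
$$\begin{aligned}
x_n&=(z_n,\ \varepsilon z_n,\ u_n),&f_n&=(\dot z_n+\Gamma\varepsilon^2z_n,\ L\varepsilon z_n,\ (1+\tau)v_n),\\
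y_n&=x_n-\tau f_n,&g_n&=(\dot z_n,\ \varepsilon\dot z_n-\sigma\varepsilon z_n,\ v_n).
\end{aligned}\tag{5}$$
The vectors $f_n$ and $g_n$ are the intended values of $M$ at $x_n$ and $y_n$.

**Lemma 7.** For all indices $n,m$, the following hold.

(i) $[x_n-x_m,f_n-f_m]\ge0$ and $[y_n-y_m,g_n-g_m]\ge0$.

(ii) $[x_n-y_m,f_n-g_m]\ge c(|o_n|^2+|o_m|^2)-8\Gamma\mu(\|z_n\|^2+\|z_m\|^2)$.

(iii) If $n\in\mathbb Z$, then $|o_n|^2\ge a^2\omega e^{-2\omega|n-N|}$ and $\|z_n\|^2\le24a^2e^{-\mu|n-N|}$.

*Proof.* We have $e^{-2|s|}\le|h(s)|^2\le8e^{-2|s|}$, which gives the first part of (iii). Since $\mu\le\omega$,
$$e^{-\mu l}|o_{n+l}|^2\le8a^2\omega\,e^{-\mu|n-N|}e^{-\omega|n+l-N|}.$$
The second part follows from $\sum_{t\in\mathbb Z}e^{-\omega|t|}\le3/\omega$.

For (i) and (ii), write $\Delta v=v_n-v_m$, $Z=\Delta z$, $W=\Delta\dot z$ and $O=\Delta o$. The bracket is additive over orthogonal components, so we estimate these separately.

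**Step 1.** Two basic inequalities.

The curves $h$ and $0$ solve the system $(r,s)'=(s,r-2r^3)$, whose right side is $5$-Lipschitz on $0\le r\le1$. Gronwall's inequality gives
$$|\Delta\dot o|\le\nu(e^{5\omega}-1)|\Delta o|\le\varepsilon|\Delta o|.$$
Also,
$$\|Z-W/\nu\|^2=\|z_{n+1}-z_{m+1}\|^2=e^\mu(\|Z\|^2-|O|^2)\le(1+2\mu)\|Z\|^2-|O|^2.$$
Hence
$$\|W\|\le\varepsilon\|Z\|,\qquad\langle Z,W\rangle\ge\tfrac12|O|^2-\nu\varepsilon^2\|Z\|^2.\tag{6}$$

**Step 2.** The first two components.

By (6) and $\Gamma\varepsilon\le1$, we have $\|W+\Gamma\varepsilon^2Z\|\le2\varepsilon\|Z\|$. Using also $\varepsilon\le\sigma/2$, we see that these components contribute to the two brackets in (i) at least
$$\tfrac12|O|^2+(\Gamma-\nu-4-L^2)\varepsilon^2\|Z\|^2$$
and
$$\tfrac12|O|^2+\Big(\frac{(\tau L-1)\sigma}2-4\sigma^2-\nu-3\Big)\varepsilon^2\|Z\|^2,$$
respectively. Both expressions equal $\frac12|O|^2$.

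For (ii), put $\rho=\varepsilon(\|z_n\|^2+\|z_m\|^2)^{1/2}$. The first component contributes
$$[Z+\tau(\dot z_m+\Gamma\varepsilon^2z_m),\ W+\Gamma\varepsilon^2z_n]\ge\tfrac12|O|^2-(2\nu+2\Gamma+15)\rho^2,$$
because $\varepsilon\|Z\|\le\sqrt2\rho$, $\|\dot z_m+\Gamma\varepsilon^2z_m\|\le2\rho$ and $\|W+\Gamma\varepsilon^2z_n\|\le3\rho$.

In the second component, the two arguments of the bracket have norms at most $L\rho$ and $2L\rho$. It therefore contributes at least $-6L^2\rho^2$. Together, the two components contribute at least $\frac12|O|^2-8\Gamma\rho^2$ to (ii).

**Step 3.** The third component.

By Step 1, $|\Delta v|\le\frac32\sigma|\Delta u|$ and $|v_m|\ge\frac12\sigma|u_m|$. So this component contributes at least $-(3\sigma+9\sigma^2)|\Delta u|^2\ge-\frac12|O|^2$ to each bracket in (i). Its contribution to (ii) is
$$[\Delta u,(1+\tau)\Delta v]+\tau^3|v_m|^2+\tau\langle v_m,\Delta u-(1-\tau^2)\Delta v\rangle.$$
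By Young's inequality, this is at least
$$\frac{\tau^3\sigma^2}{8}|u_m|^2-\Big(3\sigma+9\sigma^2+\frac{(1+2\sigma)^2}{2\tau}\Big)|\Delta u|^2.$$
Since $|u_n|^2+|u_m|^2\le3|u_m|^2+2|\Delta u|^2$, it is at least
$$\frac{\tau^3\sigma^2}{24}(|u_n|^2+|u_m|^2)-\frac{12(1+\sigma)^2}{\tau}|\Delta u|^2=c(|o_n|^2+|o_m|^2)-\tfrac12|O|^2.$$
Adding Steps 2 and 3 proves (i) and (ii). □

## 3 | MAIN RESULTS

In this section, we first find the deficit $1-\alpha-\beta$ that convergence requires in the unconstrained case.

**Theorem 1.** Let $0<\tau\le1$ and $\alpha,\beta>0$ with $\alpha+\beta\le1$.

(i) Suppose that $\alpha\Lambda(\tau)+\beta\le1$, $C=H$ and (3) holds. Then every sequence generated by Algorithm 1.1 converges weakly to a fixed point of $T$. If the inequality is strict, the convergence is strong and linear.

(ii) Suppose that $\alpha\Lambda(\tau)+\beta>1$. Then there is a smooth, strongly monotone, $1$-ism mapping $M$ on $\mathbb R^2$ such that $(\mathbb R^2,M)$ is universal.

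*Proof.* The proof has three steps.

**Step 1.** Proof of (i).

By Lemma 4, $T$ is $(\alpha\Lambda+\beta)$-Lipschitz, which settles the strict case. In the case of equality, $T=(1-\beta)S/\Lambda+\beta\varphi$ is averaged. For $x^*\in VI(H,M)$ and $p\in\operatorname{Fix}\varphi$, Lemma 2 gives
$$\|Tx\|\le(\alpha+\beta)\|x\|+2\alpha\|x^*\|+2\beta\|p\|.$$
Since $\Lambda>1$, we have $\alpha+\beta<1$. So the orbits are bounded, and Lemma 1 applies.

**Step 2.** Choice of multipliers for (ii).

The set
$$\Sigma=\{\alpha(1-\tau g(1-\tau f))+\beta B:\ f,g\in G,\ B\in\mathbb C,\ |B|<1\}$$
is open and connected. By Lemma 4 it contains a number of modulus greater than one. The choice $f=g=\frac12$, $B=0$ gives a number of modulus less than one. Hence $\Sigma$ contains an arc of the unit circle. Fix $f,g,B$ that give a nonreal point of this arc.

**Step 3.** Construction of $M$.

For each $\varepsilon>0$, there is a smooth $\chi:[0,\infty)\to[0,1]$ with
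$$\chi=1\text{ near }0,\qquad\chi=0\text{ on }[\tau/5,\infty),\qquad r|\chi'(r)|+r^2|\chi''(r)|\le\varepsilon.\tag{7}$$
A slowly varying function of $\log r$ will do. Put $x_0=1$, $y_0=1-\tau/2$ and
$$Mx=\frac x2+\chi(|x-x_0|)\big(f-\tfrac12\big)(x-x_0)+\chi(|x-y_0|)\big(g-\tfrac12\big)(x-y_0).$$
The two corrections have disjoint supports. For small $\varepsilon$,
$$\|M'-I/2\|\le(1+\varepsilon)\max\{|f-\tfrac12|,|g-\tfrac12|\}<\tfrac12.$$
Thus $M$ is $1$-ism and strongly monotone. Moreover $x_0-\tau Mx_0=y_0$, so $S'(x_0)$ is multiplication by $1-\tau g(1-\tau f)$. Lemma 6 completes the proof. □

*Remark 1.* Step 3 works for all $f,g\in G$. Hence $\Lambda(\tau)$ is the best Lipschitz constant in Lemma 4, and the worst-case expansiveness $\rho_{\mathsf{EG}}(1,\tau,\tau)$ estimated numerically in [8] equals $\Lambda(\tau)^2$.

With a constraint, no deficit is large enough.

**Theorem 2.** For all $0<\tau\le1$ and $\alpha,\beta>0$ with $\alpha+\beta\le1$, there are a closed convex cone $C\subset\mathbb R^2$ and a vector $m$ such that $(C,M)$ is universal for $Mx=x/2+m$.

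*Proof.* Put $k=1-\tau/2$, $b=4/(\alpha\beta\tau k)$ and
$$C=\{(s,t):s\le-|t|/(2b)\},\qquad x_0=(-1,b).$$
Choose $m$ so that $w(x)=x-\tau Mx$ equals $(1,0)+k(x-x_0)$.

The vector $(1,0)$ is interior to the polar cone of $C$. Hence $y=0$ and $Q=\{z:\langle w,z\rangle\le0\}$ for $x$ near $x_0$. The point to be projected is $x-\tau M0=w+\tau x/2$, and its inner product with $w$ at $x_0$ is $k>0$. Therefore, near $x_0$,
$$Sx=\frac\tau2\Big(x-\frac{\langle x,w\rangle}{\|w\|^2}w\Big).$$
This gives
$$Sx_0=\Big(0,\frac{\tau b}2\Big),\qquad S'(x_0)=\frac\tau2\begin{pmatrix}0&-bk\\0&1+k\end{pmatrix}.$$
Both $x_0$ and $p=\beta^{-1}(-1,\,b(1-\alpha\tau/2))$ are interior to $C$. For $B=\begin{pmatrix}0&0\\1/2&0\end{pmatrix}$, we get
$$\alpha S'(x_0)+\beta B=\begin{pmatrix}0&-2/\beta\\ \beta/2&\alpha(1-k^2)\end{pmatrix}.$$
This matrix has determinant $1$ and trace in $(0,1)$, so Lemma 6 applies. □

*Remark 2.* The half-space is responsible for Theorem 2. For $Mx=x/2+m$, the mapping $x\mapsto\tau My$ is $1$-ism. Hence Korpelevich's step $x\mapsto P_C(x-\tau My)$ is nonexpansive.

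**Corollary 1.** Let $\alpha,\beta,\tau$ be as in Algorithm 1.1 and let $\delta>0$. There are data in $\mathbb R^2$ with the following properties.

(i) $VI(C,M)$ and $\operatorname{Fix}\varphi$ are singletons at distance at most $\delta$.

(ii) The algorithm fails to converge from a nonempty open set of initial points.

(iii) $T$ has positive topological entropy on a compact invariant set.

If $\alpha\Lambda(\tau)+\beta>1$, one can take $C=\mathbb R^2$.

*Proof.* Apply Theorem 1(ii) or Theorem 2 to a mapping $\Phi\in\mathcal G$ with a horseshoe [15]. Both solution sets are singletons, because $M$ is strongly monotone and $\varphi$ is a contraction. Replacing $M$ and $\varphi$ by $sM(\cdot/s)$ and $s\varphi(\cdot/s)$ multiplies all solutions and orbits by $s$. Take $s>0$ small. □

*Remark 3.* For $\alpha+\beta=1$, dimension two is the smallest possible. Let $H=\mathbb R$, $x\in C$, and assume (3). Then $x-\tau My=(x-\tau Mx)+t(x-y)$ for some $t\in[0,1]$. It follows that $Sx$ lies between $x$ and $y$ and equals $P_C(x-\tau My)$.

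The mapping $x\mapsto\tau My$ is nondecreasing and $1$-Lipschitz, so $T$ is an averaged self-mapping of $C$. By the intermediate value theorem, it has a fixed point between a solution of the variational inequality and a fixed point of $\varphi$. Lemma 1 then gives convergence.

The chaotic sets in Corollary 1 shrink with $\delta$. Our last main result shows that, in infinite dimension, an arbitrarily small inconsistency can have an unbounded effect.

**Theorem 3.** Let $0<\tau\le1$ and $\alpha,\beta>0$ with $\alpha+\beta=1$.

(i) Let $x^*\in VI(C,M)$, $p\in\operatorname{Fix}\varphi$ and $\bar x=\alpha x^*+\beta p$. Then
$$\|x_{n+1}-\bar x\|^2\le\|x_1-\bar x\|^2+n\alpha\beta\|x^*-p\|^2.$$
In particular, $\|x_{n+1}-x_n\|=O(\sqrt n)$.

(ii) There is $\theta=\theta(\alpha,\tau)$ with the following property. For every $\delta>0$, there are a $1$-ism mapping $M$ on $C=H=\ell^2$ with a zero of norm at most $\delta$, an orthogonal projection $\varphi$ onto a closed linear subspace, and a point $x_1$ with $\|x_1\|\le\delta$, such that $T$ has a fixed point and
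$$\limsup_{n\to\infty}\frac{(\log n)^\theta}{\sqrt n}\,\|x_{n+1}-x_n\|>0.$$

*Proof.* By convexity and Lemma 2,
$$\|Tx-\bar x\|^2\le\alpha\|x-x^*\|^2+\beta\|x-p\|^2=\|x-\bar x\|^2+\alpha\beta\|x^*-p\|^2.$$
This proves (i).

For (ii), we arrange blocks in chains so that the negative term in Lemma 7(ii) for one block is cancelled by the positive term for the next. One extra coordinate compensates for the ends of all the chains. There are four steps.

**Step 1.** Choice of blocks.

Let $\varepsilon_{j+1}=3\nu\varepsilon_j^2$, $\omega_j=\varepsilon_j/(6\nu)$ and $\mu_j=\varepsilon_j^2$. Since $3\nu\varepsilon_0\le\frac12$,
$$\mu_j=2\omega_{j+1},\qquad\mu_{j+1}\le\mu_j/4,\qquad\log(1/\mu_j)\ge2^j.$$
Put $K=384\Gamma/c$ and $N_k=\lceil4\mu_k^{-1}\log(1/\mu_k)\rceil$. For all integers $0\le j\le k$, take the block with parameters $(\varepsilon_j,a_{kj},N_k)$, where $a_{kj}^2=K^{j-k}/\mu_k$. We mark its sequences by the superscript $kj$.

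We have $N_{k+1}\ge3N_k$. Thus, for each $n\in\mathbb Z$, all $k$ but at most one satisfy $|n-N_k|\ge N_k/2$, and hence $e^{-\mu_k|n-N_k|}\le\mu_k^2$. Lemma 7(iii) yields
$$\sum_{k}\sum_{j\le k}\|z_n^{kj}\|^2\le\sum_k\frac{48}{\mu_k}e^{-\mu_k|n-N_k|}<\infty,\qquad\sum_k\mu_k\|z_n^{kk}\|^2\le48.\tag{8}$$
For $j<k$, it also yields
$$8\Gamma\mu_j\|z_n^{kj}\|^2\le384\,\Gamma a_{kj}^2\,\omega_{j+1}e^{-2\omega_{j+1}|n-N_k|}\le c\,|o_n^{k,j+1}|^2.\tag{9}$$

Let $H\cong\ell^2$ be the Hilbert sum of the block spaces and one more real line. Define $x_n,y_n,f_n,g_n$ by (5) on each block. On the extra line, for every index including $\infty$, put
$$x_n=b,\qquad g_n=-\sigma b,\qquad f_n=-(1+\tau)\sigma b,\qquad y_n=x_n-\tau f_n,$$
where $b>0$ and $\tau^3\sigma^2b^2=768\Gamma$. Each vector in (5) has norm at most a fixed multiple of $\|z_n\|$. By (8), all these vectors belong to $H$.

**Step 2.** Construction of $M$.

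The extra line contributes $0$ to the brackets in Lemma 7(i), and $\tau^3\sigma^2b^2$ to the bracket in Lemma 7(ii). So the inequalities in Lemma 7(i) hold in $H$. By (8) and (9),
$$[x_n-y_m,f_n-g_m]\ge\tau^3\sigma^2b^2-8\Gamma\sum_k\mu_k\big(\|z_n^{kk}\|^2+\|z_m^{kk}\|^2\big)\ge0.$$

Let $x^*$ vanish on all blocks and equal $(1+3\sigma)b$ on the extra line. Lemma 7(i) with $m=\infty$ gives
$$[x_n-x^*,f_n]\ge(1+\tau)(2-\tau)\sigma^2b^2\ge0,\qquad[y_n-x^*,g_n]\ge(2-\tau-\tau^2)\sigma^2b^2\ge0.$$
By Lemma 3, there is a $1$-ism mapping $M$ with $Mx_n=f_n$, $My_n=g_n$ and $Mx^*=0$.

**Step 3.** The sequence $\{x_n\}$ is an orbit.

Let $\varphi$ be the orthogonal projection that keeps only the first component of each block. It is admissible. By construction, $g_n=\dot x_n-\sigma(I-\varphi)x_n$, which is equivalent to
$$x_{n+1}=\alpha(x_n-\tau g_n)+\beta\varphi(x_n)=Tx_n.$$
In particular, $x_\infty$ is a fixed point of $T$.

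**Step 4.** Length of the steps.

The vector $o_n^{k0}$ is a coordinate of $x_n$. Therefore
$$\|x_{N_k+1}-x_{N_k}\|\ge a_{k0}\sqrt{\omega_0}\,|h(\omega_0)-h(0)|.$$
Since $2^k\le\log(1/\mu_k)\le\log N_k$ and $N_k\le5\mu_k^{-1}\log N_k$,
$$a_{k0}^2=\frac{K^{-k}}{\mu_k}\ge\frac{N_k}{5(\log N_k)^{1+\log_2K}}.$$
The required limit superior is thus positive for $\theta=(1+\log_2K)/2$. Finally, rescale as in Corollary 1 so that $\|x^*\|\le\delta$ and $\|x_1\|\le\delta$. □

## 4 | APPLICATION

In this section, we show that arbitrary flows appear even when both problems are unconstrained, smooth and strongly convex minimization problems.

**Theorem 4.** Let $0<\tau\le1$ and $\alpha,\beta>0$ with $\alpha+\beta=1$. Let $\Phi_t$ be the flow of a smooth vector field with compact support in the open unit ball of $\mathbb R^d$. For every sufficiently small $t>0$, there are smooth strongly convex functions $u,w$ on $\mathbb R^{2d}$ with $1$-Lipschitz gradients, and an injective affine mapping $\iota:\mathbb R^d\to\mathbb R^{2d}$, such that the data
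$$C=\mathbb R^{2d},\qquad M=\nabla u,\qquad\varphi=I-\nabla w$$
are allowed in Algorithm 1.1 and satisfy $T\circ\iota=\iota\circ\Phi_t$ on the unit ball.

*Proof.* **Step 1.** Three matrices.

Call a symmetric $2\times2$ matrix *good* if its eigenvalues lie in $(0,1)$. If $[a,b]>0$, then some good matrix maps $a$ to $b$. Indeed, take $\frac12(I+\rho R)$, where $\rho=\|2b-a\|/\|a\|<1$ and $R$ is a reflection with $\rho Ra=2b-a$.

Let $e_1,e_2$ be the standard basis, and put
$$H_1=\frac14\begin{pmatrix}2&1\\1&2\end{pmatrix},\qquad a=(I-\tau H_1)e_1=\Big(1-\frac\tau2,-\frac\tau4\Big),\qquad b=-s(\tau,4).$$
Then $\langle a,b\rangle=s\tau^2/2$ and $\langle e_1,b\rangle=-s\tau$. For small $s>0$, there are therefore good matrices with $H_2a=b$ and $H_3e_1=-\alpha\tau b/\beta$. They satisfy
$$\alpha\tau H_2(I-\tau H_1)e_1+\beta H_3e_1=0.\tag{10}$$
The matrix $H_2$ is not diagonal, since it changes the sign of the first coordinate of $a$. Hence there are real numbers $c_1,c_2$ with
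$$\alpha\tau^2c_1H_2e_2-\beta c_2e_2=e_1.\tag{11}$$

**Step 2.** A ball of fixed points.

Let these matrices act blockwise on $\mathbb R^d\times\mathbb R^d$. Fix a unit vector $p_1$ and put $p_2=(1-\tau/2)p_1$. With $\chi$ as in (7), define
$$u_0(x)=\frac{\|x\|^2}4+\frac12\sum_{i=1}^2\chi(\|x-p_i\|)\,\big\langle(H_i-I/2)(x-p_i),\,x-p_i\big\rangle.$$
For small $\varepsilon$, the eigenvalues of its Hessian stay in a compact subinterval of $(0,1)$. Near $p_i$, the function $u_0$ is quadratic with Hessian $H_i$. Also $p_1-\tau\nabla u_0(p_1)=p_2$.

Let $w_0$ be a quadratic function with Hessian $H_3$ and $\beta\nabla w_0(p_1)=-\alpha\tau\nabla u_0(p_2)$. For gradient data,
$$Tx=x-\alpha\tau\nabla u(x-\tau\nabla u(x))-\beta\nabla w(x).$$
By (10), the choice $(u,w)=(u_0,w_0)$ fixes every point $p_1+(z,0)$ with $\|z\|\le r$, provided that $r>0$ is small.

**Step 3.** Perturbation.

Define
$$V(z)=r\Phi_t(z/r)-z,\qquad E(p_1+(z,z'))=\chi(\|z'\|)\langle z',V(z)\rangle.$$
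The Hessian of $E$ is uniformly $O(t)$, and $\nabla E(p_1+(z,0))=(0,V(z))$. For small $r$, the function $E$ vanishes on a fixed neighbourhood of $p_2$.

Put $u=u_0+c_1E$ and $w=w_0+c_2E$. For small $t$, their Hessians still have eigenvalues in a compact subinterval of $(0,1)$. So $M$ is $1$-ism and $\varphi$ is a contraction.

At $x=p_1+(z,0)$ with $\|z\|\le r$, the perturbation moves $y$ by $-\tau c_1(0,V(z))$. For small $r$ and $t$, the new point stays in the region where $u$ is quadratic with Hessian $H_2$. By (11), $Tx=p_1+(z+V(z),0)$. Take $\iota(z)=p_1+(rz,0)$. □

For instance, a cutoff of the Lorenz vector field shows that the method can follow the Lorenz flow exactly, at equally spaced times, on two strongly convex functions in $\mathbb R^6$.

## 5 | NUMERICAL

In this section, we give a nonconvergent example with affine data.

**Example 1.** Let $H=\mathbb R^3$, $C=\{(r,s,t):r\le-|s|\}$, $\alpha=\beta=\frac12$ and $\tau=\frac34$. Define
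$$M(r,s,t)=\tfrac13(2r+t-96,\ 2s,\ r+2t+164),\qquad\varphi\equiv(-16,0,121)\in C.$$
The linear part of $M$ is symmetric with eigenvalues $\frac13,\frac23,1$, so $M$ is $1$-ism and strongly monotone. The constant mapping $\varphi$ is admissible. Hence (3) holds, as does every hypothesis of [1, Theorem 1] except (2). Table 1 shows that the orbit of $x_1=(-4,4,80)\in C$ has period two.

**TABLE 1** Exact values of the iterates in Example 1

| $n$ | $x_n$ | $x_n-\tau Mx_n$ | $y_n$ | $x_n-\tau My_n$ | $Sx_n$ |
|---|---|---|---|---|---|
| odd | $(-4,4,80)$ | $(2,2,0)$ | $(0,0,0)$ | $(20,4,39)$ | $(8,-8,39)$ |
| even | $(-4,-4,80)$ | $(2,-2,0)$ | $(0,0,0)$ | $(20,-4,39)$ | $(8,8,39)$ |

**Conclusion**

1. The common solution assumption in [1] cannot be weakened to separate solvability, however small the step size and however close the two solutions are.
2. For constant weights and $C=H$, convergence under (3) is guaranteed exactly when $1-\alpha-\beta\ge\alpha(\Lambda(\tau)-1)$. For general $C$, no positive constant weights guarantee it.
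3. For $\alpha+\beta=1$, the growth exponent $\frac12$ in Theorem 3(i) is optimal in $\ell^2$, even for the lengths of single steps.
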